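# The Cost of Bias Reduction in Vol-of-Vol Estimation: Sharp Bounds in the Absence of Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of a vol-of-vol estimator can be reduced by tuning its local windows. We determine how far any estimator can go in this direction when the log-price is continuous, driftless and driven by a Brownian motion independent of the volatility. Near any CKLS model with exponent in $[1/2,1]$, including the CIR model, we obtain the exact asymptotic frontier between the mean squared error and the bias conditional on the volatility path, when the diffusion parameter may vary slightly over time. A feasible estimator with overlapping windows attains it. For the worst-case unconditional bias over volatility processes whose coefficients have bounded moments, we obtain the frontier up to constants. In both cases, with $N$ returns, a bias $B\gg N^{-1/2}$ costs a mean squared error of order $N^{-1/2}+N^{-2}B^{-6}$. We also derive the analogue of the second result under Gaussian microstructure noise of known variance.

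## 1 Introduction

Estimates of the volatility of volatility (vol-of-vol) are used to calibrate stochastic volatility models and to measure volatility risk. Since the spot variance $\nu$ is latent, they are usually built from preliminary estimates of $\nu$, and this step is a source of bias.

Barndorff-Nielsen and Veraart (2009) introduced the pre-estimated spot-variance based realized variance (PSRV). Vetter (2015) and Toscano et al. (2022) constructed bias-corrected estimators with rate $N^{-1/4}$, which is optimal by Hoffmann (2002). Li et al. (2022) obtained the rate $N^{-1/8}$ under noise, and Liu (2026) found the minimax rates under infinite-variation jumps. Toscano and Recchioni (2020) take the bias itself as the criterion. In the CIR model without leverage, they cancel the leading term of the PSRV bias by letting consecutive windows overlap. They then extend their window rule heuristically to the CKLS class of Chan et al. (1992).

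This raises the question of how small the bias can be made by an arbitrary estimator, and at what cost in accuracy. Minimax rates do not answer it, because they do not separate bias from variance.

We observe the log-price $p$ at the times $t_i=i\delta\in[0,T]$, where $\delta=h/N$. The target is
$$Q:=\langle\nu,\nu\rangle_{[\tau,\tau+h]},$$
where $0<\tau<\tau+h<T$ are fixed and $\tau,T$ are multiples of $h$. An estimator $\hat Q$ is any measurable function of the observations. We write $\Delta x_i=x_i-x_{i-1}$, $r_i=p(t_i)-p(t_{i-1})$ and $Y_i=r_i^2/\delta$.

**Definition 1 (PSRV).** Let $\hat\nu(t)$ be the average of the last $k$ values $Y_i$ available at time $t$. The PSRV on an interval is the sum of the squared increments of $\hat\nu$ along a grid of mesh $\Delta_N$. Consecutive windows overlap if $k\delta>\Delta_N$.

**Definition 2 (Conditional bias and risk).** For an estimator $\hat Q$, set
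$$\mathcal B^2:=E\Big[\big(E[\hat Q\mid\nu]-Q\big)^2\Big],\qquad \mathcal R:=E\big[(\hat Q-Q)^2\big],$$
where the conditioning is on the whole volatility path.

**Remark 1.** Without leverage, $E[\hat Q\mid\nu]-Q$ is a function of the volatility path and does not depend on its law. It is the systematic error on the day that actually occurred. The unconditional bias is its mean, and is therefore at most $\mathcal B$ in absolute value.

Lower bounds on the variance under a bias constraint were obtained for Gaussian white noise by Low (1995), and for further models by Derumigny and Schmidt-Hieber (2023). We know of no such bound for the vol-of-vol, where the target is a second-order functional of a latent process and the likelihood is not explicit.

## 2 Outline of the paper

Section 3 sets out the model and computes the conditional bias of the PSRV under the rule of Toscano and Recchioni.

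Section 4 contains the main result. Let $\xi$ be the spot vol-of-vol and put
$$\Lambda:=E\int_\tau^{\tau+h}\nu(t)\,\xi(t)^{3/2}\,dt .$$
In a local minimax sense, the best attainable pairs $(\mathcal B^2,\mathcal R)$ are $\Lambda\sqrt\delta\,(\mathsf b(z),\mathsf r(z))$ for $\delta\ll z\le1$, where
$$\mathsf b(z):=2(2z+3)\sqrt{\frac z{1+z}},\qquad \mathsf r(z):=\frac{2(2z^2+z+1)\sqrt{1+z}}{z^{3/2}} .\tag{1}$$
As $z\to0$ this becomes
$$\mathcal B^6\,\mathcal R\sim432\,\Lambda^4\delta^2 ,$$
so halving a small conditional bias multiplies the risk by 64.

Section 5 shows that the same exponents govern the unconditional bias when the volatility drift is unknown and nonparametric, and then treats noise. Section 6 tabulates the frontier and Section 7 concludes. Appendix A contains the proofs, and Appendix B the feasible selection of the window.

## 3 Preliminary results

**Assumption 1 (Data-generating process).** On $[0,T]$,
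$$p(t)=\int_0^t\sqrt{\nu(s)}\,dW(s),\qquad d\nu(t)=\mu(t)\,dt+\sqrt{\xi(t)}\,dZ(t),\qquad\nu\ge0 .$$
Here $Z$ is a Brownian motion for a filtration $(\mathcal G_t)$, the processes $\nu,\mu,\xi$ are progressively measurable, and the Brownian motion $W$ is independent of $\mathcal G_T$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let $\mathcal M(C_0)$ be the class of such models in which $\|\nu(t)\|_8$, $\|\mu(t)\|_8$ and $\|\xi(t)\|_8$ are at most $C_0$ for all $t$.

In the CIR model, $\xi=\gamma^2\nu$. Toscano and Recchioni take $k=\lceil\kappa\delta^{-1/2}\rceil$ with $\kappa=\kappa^*:=2\sqrt{\nu(\tau)}/\gamma$. Their general rule is $\kappa^{**}:=2\nu/\sqrt\xi$, evaluated at time $\tau$. The following computation is close to Lemma 2.2 of Vetter (2015).

**Proposition 1.** *Let Assumption 1 hold with $\xi=\gamma^2\nu$ and $\nu>0$. For $\Delta_N=\delta$ and $\kappa=\kappa^*$, almost surely,*
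$$E[\mathrm{PSRV}\mid\nu]-Q\longrightarrow\frac{\gamma^2}{\nu(\tau)}\int_\tau^{\tau+h}\nu(t)\big(\nu(t)-\nu(\tau)\big)\,dt .$$

*Proof.* See Appendix A.

The limit is $o(h)$, in line with the expansion of Toscano and Recchioni. For fixed $h$, however, it does not vanish, and the rule requires knowledge of $\gamma$. We therefore turn to arbitrary estimators and an unknown $\gamma$.

## 4 Analytic results

### 4.1 A lower bound for all estimators

**Assumption 2 (CKLS neighbourhood).** Assumption 1 holds with
$$d\nu(t)=\theta\big(\alpha-\nu(t)\big)dt+\sqrt{\omega(t)}\,\gamma\,\nu(t)^\beta dZ(t).$$
The constants $\theta,\alpha,\gamma,\nu(0)>0$ and $\beta\in[1/2,1]$ are known. The unknown function $\omega$ is a deterministic step function with $\omega(0)=1$ and total variation at most $\varepsilon\in(0,1)$. If $\beta=1/2$, we require $2\alpha\theta>(1+\varepsilon)\gamma^2$.

We call this family $\mathcal C_\varepsilon$, and write $\Lambda_0$ for the value of $\Lambda$ at $\omega\equiv1$. Throughout Section 4, $z=z_N$ is a sequence such that
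$$0<z_N\le1,\qquad z_N/\delta\to\infty .\tag{2}$$

**Theorem 1.** *Let Assumption 2 and (2) hold. For every sequence of estimators,*
$$\sup_{\mathcal C_\varepsilon}\big[(1-z^2)\mathcal B^2+z^2\mathcal R\big]\ge(1-o(1))\,8\sqrt{z(1+z)}\;\Lambda_0\sqrt\delta .\tag{3}$$

*Proof.* See Appendix A.

**Corollary 1.** *Under the same assumptions, with all suprema taken over $\mathcal C_\varepsilon$:*

*(i) If $\sup\mathcal B^2\le(1+o(1))\,\mathsf b(z)\Lambda_0\sqrt\delta$, then $\sup\mathcal R\ge(1-o(1))\,\mathsf r(z)\Lambda_0\sqrt\delta$.*

*(ii) If $\sup\mathcal B\le B_N$ and $\delta^{1/2}\ll B_N\ll\delta^{1/4}$, then $\sup\mathcal R\ge(432-o(1))\,\Lambda_0^4\,\delta^2B_N^{-6}$.*

*Proof.* See Appendix A.

**Remark 2.** Uniformly on $\mathcal C_\varepsilon$, no estimator has both $\mathcal R=O(N^{-1/2})$ and $\mathcal B=o(N^{-1/4})$. Likewise, none has both $\mathcal R\to0$ and $\mathcal B=O(N^{-1/3})$. This holds although the drift parameters are known.

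**Remark 3.** The proof is a variant of the van Trees inequality (Gill and Levit, 1995), applied on blocks with a sine basis as in Reiß (2011). At each frequency, Gaussian integration by parts gives three representations of the score. One is paired with the conditional bias and the other two with the conditional variance. Mixing them optimally yields the constant.

### 4.2 Attaining the bound with overlapping windows

**Definition 3 (Corrected PSRV).** Let $H\in C^3[0,\infty)$ have compact support, with $H(0)=1$ and $H'(0)=0$. For a real $k\ge1$, put
$$w_j:=H(j/k)-H((j+1)/k),\qquad m_i:=\sum_{j\ge0}w_jY_{i-j}.$$
The corrected PSRV on $[t_{i_0},t_{i_1}]$ is
$$\sum_{i_0<i\le i_1}\Big[(\Delta m_i)^2+2\Delta m_i\,(Y_{i+1}-m_i)\Big]+\frac23\sum_{j\ge0}w_j^2\big(Y_{i_1-j}^2-Y_{i_0-j}^2\big).\tag{4}$$

The sum of the terms $(\Delta m_i)^2$ is a PSRV with weighted windows and maximal overlap. Up to end effects, (4) is a realized kernel in the sense of Barndorff-Nielsen et al. (2008), applied to the series $Y_i$.

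**Lemma 1.** *Fix $H$. For large $N$ and $1\le k\le\delta^{-1/2}$, the estimator (4) on $[\tau,\tau+h]$ satisfies, uniformly on $\mathcal M(C_0)$,*
$$\mathcal B^2\le Ck\delta,\qquad\mathcal R\le\frac C{\delta k^3}.$$

*Proof.* See Appendix A.

To reach the exact constant, we use the solution $H_z$ of
$$H''+\sqrt{2+2z}\,H'+H=0,\qquad H(0)=1,\quad H'(0)=0,\tag{5}$$
together with the local window
$$k=\kappa\sqrt{z/\delta},\qquad\kappa=\sqrt2\,\nu/\sqrt\xi .\tag{6}$$
The feasible version truncates $H_z$, estimates $\kappa$ on each of several blocks, and adds up the statistics (4).

Let $\mathcal M'(C_0)$ consist of the models in $\mathcal M(C_0)$ such that
$$\int_0^{T-s}\|U(t+s)-U(t)\|_2\,dt\le C_0\sqrt s\qquad(U=\mu,\xi;\ 0<s<T).\tag{7}$$

**Theorem 2.** *Let (2) hold. There are estimators, computed from the prices alone, such that uniformly on $\mathcal M'(C_0)$,*
$$\mathcal B^2\le\mathsf b(z)\sqrt\delta\,(\Lambda+o(1)),\qquad\mathcal R\le\mathsf r(z)\sqrt\delta\,(\Lambda+o(1)).$$

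*Proof.* See Appendices A and B.

The coefficients in Assumption 2 grow at most linearly, so $\mathcal C_\varepsilon\subset\mathcal M'(C_0)$ for large $C_0$. Moreover, $\Lambda\to\Lambda_0$ uniformly on $\mathcal C_\varepsilon$ as $\varepsilon\to0$. Hence the constants in Theorem 1 and Corollary 1 cannot be improved.

**Remark 4.** The window in (6) equals $\sqrt{z/2}\,\kappa^{**}\delta^{-1/2}$, with $\kappa^{**}$ updated along the path. Thus the dependence on $\nu$ and $\xi$ that Toscano and Recchioni found by dimensional analysis is optimal along the whole frontier.

**Remark 5.** At $z=1$ only the risk matters. There $H_1(x)=(1+x)e^{-x}$ is the optimal kernel of Barndorff-Nielsen et al. (2008), and $\mathsf r(1)=8\sqrt2$ agrees with the Gaussian signal-plus-noise bound of Gloter and Jacod (2001) and Reiß (2011) for noise variance $2\nu^2$. Our interest is in $z<1$, where $H_z$ oscillates and some of the weights $w_j$ are negative.

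## 5 Generalization to the unconditional bias

### 5.1 The case of an unknown drift

In a given model the conditional bias may average out, so Theorem 1 does not bound the unconditional bias. An unknown drift can prevent this averaging. Define
$$R_N(B):=\inf\Big\{\sup_{\mathcal M(C_0)}\mathcal R\ :\ \sup_{\mathcal M(C_0)}\big|E[\hat Q-Q]\big|\le B\Big\},$$
where the infimum is over all estimators that meet the constraint.

**Theorem 3.** *There are $c,C>0$, depending only on $C_0,\tau,h,T$, such that for large $N$:*

*(i) if $B<c\sqrt\delta$, no estimator meets the constraint;*

*(ii) if $B\ge C\sqrt\delta$, then*
$$c\big(\delta^{1/2}+\delta^2B^{-6}\big)\le R_N(B)\le C\big(\delta^{1/2}+\delta^2B^{-6}\big).$$

*Proof.* See Appendix A.

The lower bounds add to the volatility a small, quickly reverting component whose drift is of order one. The same scaling appears in the "drift budget" construction of Liu (2026), where the component is hidden by price jumps.

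### 5.2 The impact of noise

**Assumption 3 (Noisy prices).** We observe $p(t_i)+\eta_i$, where the $\eta_i$ are i.i.d. $N(0,V_\eta)$ and independent of $(W,\mathcal G_T)$. The variance $V_\eta>0$ is known.

Let $\tilde R_N(B)$ be the analogue of $R_N(B)$ for these observations.

**Theorem 4.** *Let Assumption 3 hold. There are $c,C>0$, which now also depend on $V_\eta$, such that for large $N$ and $B\ge C\delta^{1/4}$,*
$$c\big(\delta^{1/4}+\delta B^{-6}\big)\le\tilde R_N(B)\le C\big(\delta^{1/4}+\delta B^{-6}\big).$$

*Proof.* See Appendix A.

## 6 Numerical results

Table 1 evaluates (1). The last two columns are relative to the point $z=1$, which minimizes the risk.

| $z$ | $\mathsf b(z)$ | $\mathsf r(z)$ | relative $\mathcal B$ | relative $\sqrt{\mathcal R}$ |
|---|---|---|---|---|
| 1 | 7.07 | 11.3 | 1.00 | 1.00 |
| 0.5 | 4.62 | 13.9 | 0.81 | 1.11 |
| 0.25 | 3.13 | 24.6 | 0.67 | 1.47 |
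| 0.1 | 1.93 | 74.3 | 0.52 | 2.56 |
| 0.01 | 0.60 | 2030 | 0.29 | 13.4 |

*Table 1. The asymptotic frontier.*

At $z=1$, the squared conditional bias makes up $5/8$ of the risk. Reducing $\mathcal B$ by a fifth is cheap, whereas halving it multiplies the root mean squared error by more than 2.5.

## 7 Conclusions

Without leverage, the cost of reducing the conditional bias is given exactly by (1), and overlapping windows with suitable weights achieve it. For the worst-case unconditional bias over $\mathcal M(C_0)$ there are three thresholds. The optimal rate is lost below $N^{-1/4}$, uniform mean-square consistency is lost at $N^{-1/3}$, and no estimator exists below order $N^{-1/2}$. Under Gaussian noise the first two thresholds become $N^{-1/8}$ and $N^{-1/6}$.

Our results are asymptotic in $N$ and do not cover leverage or jumps. The constants in Theorems 3 and 4 are not sharp.

## Appendix A: Proofs

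Write $I_i=(t_{i-1},t_i]$, $V_i=\int_{I_i}\nu$ and $\bar\nu_i=V_i/\delta$. Given $\mathcal G_T$, the returns are independent and $r_i\sim N(0,V_i)$. For functions of time, $\|\cdot\|$ denotes the $L^2$ norm.

### Proposition 1

The increments of $\hat\nu$ are $(Y_i-Y_{i-k})/k$, and
$$E[(Y_i-Y_{i-k})^2\mid\nu]=3\bar\nu_i^2+3\bar\nu_{i-k}^2-2\bar\nu_i\bar\nu_{i-k}.$$
Since $\nu$ is continuous and $k^{-2}\sim\delta/\kappa^2$, we get $E[\mathrm{PSRV}\mid\nu]\to4\kappa^{-2}\int\nu^2$. Insert $\kappa^*$ and subtract $Q=\gamma^2\int\nu$. ∎

### Theorem 1

**I) Reduction to one block.** Put $X=\int_1^\nu dy/(\gamma y^\beta)$. Then $\nu=G(X)$, where $G$ is smooth on an open interval $J$ that $X$ never leaves, and $G,G'>0$. For a smooth function $\tilde\mu$,
$$dX=\tilde\mu(\omega,X)\,dt+\sqrt\omega\,dZ,\qquad\xi=\omega\,G'(X)^2 .$$

Fix a compact interval $J_0\subset J$ and a large integer $K$. Split $[\tau,\tau+h]$ into $K$ blocks with endpoints on the grid and lengths $\ell=h/K+O(\delta)$. Draw the values of $\omega$ on the blocks independently from a smooth density $\pi$ that is supported in $[1-K^{-2},1+K^{-2}]$ and has finite Fisher information. Put $\omega=1$ elsewhere. For large $K$, all these models lie in $\mathcal C_\varepsilon$.

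Below, $o_K(1)$ tends to zero as $K\to\infty$, uniformly in large $N$. The symbols $C$, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and may depend on $K$ and $J_0$.

For a random variable $U$, put $U^\circ=E[U\mid\omega,\nu]$ and $U^\perp=U-U^\circ$. With $D=\hat Q-Q$, the left side of (3) is at least $E[(D^\circ)^2+z^2(D^\perp)^2]$. We may assume that this is finite.

Let $E_*$ denote conditioning on the values of $X$ at all block endpoints. By the Markov property, the triples ($\omega$, path of $X$, returns) of the different blocks are independent under $E_*$. They are also independent of the paths and returns outside $[\tau,\tau+h]$.

Suppose that on some blocks $k$ we have a square-integrable function $S_k$ of the triple such that
$$E_*[S_k\mid\text{returns of block }k]=0 .\tag{8}$$
Then $E_*[DS_k]=-E_*[Q_kS_k]$, where $Q_k$ is the integral of $\xi$ over the block. The variables $S_k^\circ+z^{-2}S_k^\perp$ are orthogonal for the inner product $E_*[U^\circ\tilde U^\circ+z^2U^\perp\tilde U^\perp]$. Bessel's inequality gives
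$$E_*\big[(D^\circ)^2+z^2(D^\perp)^2\big]\ge\sum_k\frac{(E_*[Q_kS_k])^2}{E_*[(S_k^\circ)^2+z^{-2}(S_k^\perp)^2]} .\tag{9}$$

**II) Localization.** Identify a block with $[0,\ell]$, and let $X_-,X_+$ be the endpoint values. Write $X$ as their linear interpolation plus
$$y=\sqrt\omega\sum_{j\ge1}x_j\phi_j,\qquad\phi_j(t)=\frac{\sqrt{2\ell}}{\pi j}\sin\frac{\pi jt}{\ell}.$$
Let $\mathbb E$ refer to the law under which $\omega$ has density $\pi(\cdot)$ and the $x_j$ are independent standard normal variables. Under it, $y/\sqrt\omega$ is a Brownian bridge.

Let $\mathbb W$ be the Banach space of continuous functions that vanish at $0$ and have finite norm
$$\|y\|_{\mathbb W}^8=\iint\frac{(y(s)-y(t))^8}{(s-t)^4}\,ds\,dt .$$
We use three facts.

- The fractional Sobolev embedding and scaling give $\sup|y|\le C_1\ell^{1/4}\|y\|_{\mathbb W}$, with $C_1$ absolute.
- Direct integration gives $\|\phi_j\|_{\mathbb W}\le Cj^{-5/8}$.
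- If $|b_j|\le1$, the increments of $\sum b_jx_j\phi_j$ have variance at most $|s-t|$. Hence $\mathbb E\|\sum b_jx_j\phi_j\|_{\mathbb W}^8\le105\,\ell^2$, and the series converges in $L^8(\mathbb W)$ by dominated convergence.

Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Put $\chi(y)=\psi(\|y\|_{\mathbb W}^8)$. Then $\chi$ is smooth on $\mathbb W$ with bounded derivatives, and $\mathbb E\chi=1-o_K(1)$.

Let $\Omega=\{\sup|X-X_-|\le(1+C_1)\ell^{1/4}\}$. Call the block *good* if
$$X_-\in J_0,\qquad|X_+-X_-|\le\ell^{1/4},\qquad P_*(\Omega)\ge1-\ell^{1/4}.$$
Given $X_-\in J_0$, Doob's inequality bounds the probability of $\sup|X-X_-|>\ell^{1/4}$ by a multiple of $\ell^{1/2}$, uniformly in large $K$. By Markov's inequality, such a block is good with probability $1-o_K(1)$.

Fix a good block. Then $\{\chi>0\}\subset\Omega$. Let $\rho$ be the density of the $E_*$-law of $(\omega,x)$ with respect to its $\mathbb E$-law. By Girsanov's theorem and Itô's formula, $\rho$ is proportional on $\Omega$ to
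$$\omega^{-1/2}\exp\Big(-\frac{(X_+-X_-)^2}{2\omega\ell}+\int_{X_-}^{X_+}\frac{\tilde\mu}{\omega}\,dx-\frac12\int_0^\ell\Big(\frac{\tilde\mu^2}\omega+\partial_x\tilde\mu\Big)(\omega,X(t))\,dt\Big).$$
The logarithm of this expression oscillates by $o_K(1)$ on $\Omega$. Since $\mathbb E[\rho1_\Omega]\ge1-\ell^{1/4}$,
$$\rho\ge1-o_K(1)\quad\text{on }\Omega .\tag{10}$$

**III) Construction of $S_k$.** Write $G_-=G(X_-)$ and $G_-'=G'(X_-)$. Put
$$s_j=2\delta\Big(\frac{\pi j\,G_-}{\ell\,G_-'}\Big)^2,\qquad(a_j,b_j,c_j)=\frac{(1,\ 2z^2s_j,\ z^2s_j^2)}{1+2z^2s_j+z^2s_j^2}.$$
Let $\partial_j=\partial/\partial x_j$. For a bounded smooth $f(y)$ with bounded derivatives, define
$$\mathcal Af=\frac{\pi'(\omega)}{\pi(\omega)}f+\frac1{2\omega}\sum_j\Big[a_j(x_j^2-1)f+b_jx_j\partial_jf+c_j\partial_j^2f\Big].$$
The series converges absolutely, because $a_j$, $b_j$ and $\|\phi_j\|_{\mathbb W}^2$ are summable.

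Given $\omega$, Gaussian integration by parts shows that $(x_j^2-1)f$, $x_j\partial_jf$ and $\partial_j^2f$ have the same mean. Also, $\bar f(\omega)=\mathbb E[f\mid\omega]$ satisfies $\bar f'=(2\omega)^{-1}\sum_j\mathbb E[x_j\partial_jf\mid\omega]$. Since $a_j+b_j+c_j=1$, we get $\mathbb E[\mathcal Af\mid\omega]=(\pi\bar f)'/\pi$. Hence
$$\mathbb E[\mathcal Af]=0,\qquad\mathbb E[\omega\mathcal Af]=-\mathbb Ef .\tag{11}$$

Let $L$ be the Gaussian density of the returns of the block given $X$, and set
$$S=S_k:=\frac{\mathcal A(\chi L)}{\rho L}.$$
For fixed returns, $\chi L$ is an admissible $f$, because $V_i/\delta$ is bounded below on $\Omega$. So (11) gives (8). Square integrability follows from step IV. By the product rule, $\rho S^\circ=\mathcal A\chi$ and
$$\rho S^\perp=\frac1{2\omega}\sum_j\Big[(b_jx_j\chi+2c_j\partial_j\chi)\frac{\partial_jL}L+c_j\chi\frac{\partial_j^2L}L\Big].\tag{12}$$

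Next, $Q_k=\omega F$ with $F=\int_0^\ell G'(X)^2dt$. Therefore
$$E_*[Q_kS]=\mathbb E[\omega F\mathcal A\chi]=\mathbb E[\omega\mathcal A(F\chi)]-\frac12\sum_j\mathbb E\Big[b_j\partial_j(\chi\partial_jF)+c_j(2\partial_jF\,\partial_j\chi+\chi\partial_j^2F)\Big].$$
The sum is bounded by $C\sum_j(1-a_j)j^{-5/4}$. This tends to zero, since $a_j\to1$ for each $j$. By (11),
$$|E_*[Q_kS]|=(1+o_K(1))\,\ell\,G_-'^2+o(1).\tag{13}$$

**IV) The norm of $S_k$.** By the three facts of step II,
$$\mathcal A\chi=\frac\chi{2\omega}\sum_ja_j(x_j^2-1)+O_{L^2}(1).\tag{14}$$
The main term has second moment at most $(1+o_K(1))\frac12\sum a_j^2$.

To bound (12), put $\epsilon_i=r_i/\sqrt{V_i}$ and $\zeta_i=(\epsilon_i^2-1)/\sqrt2$. Define a linear map $\Gamma$ on $L^2[0,\ell]$ by
$$(\Gamma\phi)_i=\frac{\sqrt\omega}{\sqrt2\,V_i}\int_{I_i}G'(X)\phi\,dt,\qquad g_{ij}:=(\Gamma\phi_j)_i .$$
Differentiation gives $\partial_jL/L=\sum_ig_{ij}\zeta_i$ and
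$$\frac{\partial_j^2L}L=\sum_{i\ne i'}g_{ij}g_{i'j}\zeta_i\zeta_{i'}+\sum_i\Big[\frac{g_{ij}^2}2(\epsilon_i^4-6\epsilon_i^2+3)+\frac{\partial_j^2V_i}{\sqrt2\,V_i}\zeta_i\Big].\tag{15}$$
On $\Omega$, the Cauchy–Schwarz inequality gives $\|\Gamma\|_{op}^2\le(1+o_K(1))G_-'^2/(2\delta G_-^2)$. The $\phi_j$ are orthogonal with $\|\phi_j\|=\ell/(\pi j)$, so
$$\|\Gamma\|_{op}^2\|\phi_j\|^2\le(1+o_K(1))/s_j .$$

The sum in (12) has two main parts, which are orthogonal given $(\omega,X)$.

- The linear part $\chi\sum_i(\Gamma\sum_jb_jx_j\phi_j)_i\zeta_i$ has second moment at most $(1+o_K(1))\sum b_j^2/s_j$.
- The quadratic part is $\chi\sum_{i\ne i'}M_{ii'}\zeta_i\zeta_{i'}$, where $M=\Gamma(\sum_jc_j\phi_j\otimes\phi_j)\Gamma^*$. Its conditional second moment is at most $2\chi^2\|M\|_{HS}^2\le(2+o_K(1))\sum c_j^2/s_j^2$.

For the remaining parts, put $j_0=(z\delta)^{-1/2}$, so that $c_j\le\min(1,C(j/j_0)^4)$. Both $g_{ij}^2$ and $|\partial_j^2V_i|/V_i$ are at most $Cj^{-2}$. Thus the last sum in (15) contributes a second moment of at most $C\delta^{-1}(\sum c_jj^{-2})^2$. The terms containing $\partial_j\chi$ contribute at most $C\delta^{-1}\sum c_j^2j^{-13/4}$. Both bounds are $O(\delta^{-1}j_0^{-2})=O(z)$.

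By the choice of the weights, the main terms add up to
$$\frac12\sum_j\Big(a_j^2+\frac{b_j^2}{2z^2s_j}+\frac{c_j^2}{z^2s_j^2}\Big)=\frac12\sum_ja_j\le\mathcal I:=\frac{\ell\,G_-'}{8G_-\sqrt{\delta z(1+z)}} .$$
The inequality compares the sum with
$$\int_0^\infty\frac{du}{1+2z^2u^2+z^2u^4}=\frac{\pi}{2\sqrt{2z(1+z)}} .$$
After the weighting in (9), the remainders have squared norm $O(1)+z^{-2}O(z)=O(1/z)$. This is $o(\mathcal I)$ by (2), since $\mathcal I\asymp(z\delta)^{-1/2}$. Using (10),
$$E_*[(S^\circ)^2+z^{-2}(S^\perp)^2]\le(1+o_K(1)+o(1))\,\mathcal I .\tag{16}$$

**V) Conclusion.** The estimates (13) and (16) are uniform over good blocks. By (9), the left side of (3) is at least
$$(1-o_K(1)-o(1))\,8\sqrt{\delta z(1+z)}\ E\sum_{\text{good blocks}}\ell\,G_-G_-'^3 .$$
Let $N\to\infty$ and then $K\to\infty$. The coefficients are locally Lipschitz and $\omega\to1$ uniformly, so $X$ converges uniformly in probability to the solution with $\omega\equiv1$. By Fatou's lemma, the lower limit of the expectation is at least
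$$E\int_\tau^{\tau+h}1_{\{X\in\operatorname{int}J_0\}}\,\nu\,\xi^{3/2}\,dt,$$
computed at $\omega\equiv1$. Let $J_0$ increase to $J$. ∎

### Corollary 1

From (1),
$$(1-z^2)\mathsf b(z)+z^2\mathsf r(z)=8\sqrt{z(1+z)},$$
and both $\mathsf b(z)$ and $z^2\mathsf r(z)$ are of order $\sqrt z$. So (3) gives (i).

For (ii), define $z$ by $B_N^2=\mathsf b(z)\Lambda_0\sqrt\delta$. Then $z\to0$ and (2) holds. Since $\mathsf b(z)\sim6\sqrt z$ and $\mathsf r(z)\sim2z^{-3/2}$, we have $\mathsf b^3\mathsf r\to432$. ∎

### Lemma 1

Put $\nu_i=\nu(t_i)$, $u_i=Y_i-\bar\nu_i$ and $d_i=\bar\nu_{i+1}-\nu_i$. Split $m=m^\circ+m^\perp$ according to $Y=\bar\nu+u$, and put $e_i=\nu_i-m_i^\circ$. Square the identity
$$(\nu_i-m_i)+\Delta m_i=(\nu_{i-1}-m_{i-1})+\Delta\nu_i$$
and sum over $i$. This shows that the error of (4) is $D^\circ+D^\perp$, where
$$D^\circ=2\sum e_{i-1}\Delta\nu_i+\Big(\sum(\Delta\nu_i)^2-\int\xi\Big)+2\sum\Delta m_i^\circ d_i-\big[e_i^2\big]_{i_0}^{i_1},\tag{17}$$
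$$D^\perp=-2\sum m_{i-1}^\perp\Delta\nu_i+2\sum\Delta m_i\,u_{i+1}+2\sum\Delta m_i^\perp d_i+\Big[2e_im_i^\perp-(m_i^\perp)^2+\tfrac23\sum_jw_j^2Y_{i-j}^2\Big]_{i_0}^{i_1}.\tag{18}$$
Given $\mathcal G_T$, the $u_i$ are independent and centred with variance $2\bar\nu_i^2$, and $Y_i^2$ has mean $3\bar\nu_i^2$. Hence $E[D^\perp\mid\nu]=0$.

There are $O(k)$ nonzero weights. They sum to 1 and satisfy $|w_j|\le C/k$ and $|w_j-w_{j-1}|\le C/k^2$. The last bound holds also for $j=0$, with $w_{-1}=0$, because $H'(0)=0$.

Integration by parts gives $e_i=\int_0^{t_i}\tilde H(t_i-s)\,d\nu(s)$, where $\tilde H$ interpolates the values $H(j/k)$ linearly at the points $j\delta$. Likewise, $\Delta m_i^\circ$ is an integral against $d\nu$ whose weight interpolates the $w_j$. The Burkholder–Davis–Gundy inequality yields
$$\|e_i\|_4\le C\sqrt{k\delta},\quad\|\Delta m_i^\circ\|_4\le C\sqrt{\delta/k},\quad\|m_i^\perp\|_4\le Ck^{-1/2},\quad\|\Delta m_i^\perp\|_4\le Ck^{-3/2}.\tag{19}$$

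Let $\mathcal F_t=\mathcal G_t\vee\sigma(W(s),s\le t)$. For adapted $x_i$ with $\|x_i\|_4\le1$, separating drift and martingale parts gives
$$\Big\|\sum x_{i-1}\Delta\nu_i\Big\|_2+\Big\|\sum x_id_i\Big\|_2\le C,\qquad\Big\|\sum x_iu_{i+1}\Big\|_2\le C\delta^{-1/2}.$$
Also $\|\sum(\Delta\nu_i)^2-\int\xi\|_2\le C\sqrt\delta$, by Itô's formula. Therefore
$$\|D^\circ\|_2^2\le Ck\delta,\qquad\|D^\perp\|_2^2\le C\big(k^{-1}+\delta^{-1}k^{-3}\big).$$
Finally, $k\delta\le k^{-1}\le\delta^{-1}k^{-3}$ for $k\le\delta^{-1/2}$. ∎

### Theorem 2

**I) Windows chosen in advance.** Split $[\tau,\tau+h]$ into $K$ blocks as before, with $K$ fixed. On each block use (4) with $k=\hat\kappa k_0$, where $k_0=\sqrt{z/\delta}\to\infty$. Here $\hat\kappa$ lies in a fixed compact subset of $(0,\infty)$ and is determined by the prices observed at least $h/K$ before the block starts. The function $H$ ranges over a family that is bounded in $C^3$ and has a common compact support.

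For large $N$, $\hat\kappa$ is known before any return entering (4) is observed. So (17)–(19) still hold, and $E[D^\perp\mid\nu]=0$. From now on $D^\circ$ and $D^\perp$ denote the sums over all blocks. By Jensen's inequality, $\mathcal B^2\le E[(D^\circ)^2]$.

Let $\upsilon=Ck_0\delta\to0$ exceed the length of all windows, and write $e(t)=e_{i-1}$ on $I_i$. We claim that
$$\Big\|\int e\mu\,dt\Big\|_2=o\big(\sqrt{k_0\delta}\big).$$
By (7) and interpolation with the eighth moments, $\int\|\mu(t)-\mu(t-\upsilon)\|_4\,dt\to0$. So we may replace $\mu(t)$ by $\mu(t-\upsilon)$. The drift part of $e$ is $O(\upsilon)$ in $L^4$ and may be dropped. The remaining integrand is centred given $\mathcal F_{t-\upsilon}$, so its values at times more than $\upsilon$ apart are orthogonal. Its integral is therefore $O(\upsilon)$ in $L^2$, which proves the claim. The same argument gives $\|\int m^\perp\mu\,dt\|_2=o(k_0^{-1/2})$.

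Put $n_i=\int_{I_i}\sqrt\xi\,dZ$. The bounds in the proof of Lemma 1 now give
$$D^\circ=2\sum e_{i-1}n_i+o_{L^2}\big(\sqrt{k_0\delta}\big),$$
$$D^\perp=2\sum\big(\Delta m_{i-1}u_i-m_{i-1}^\perp n_i\big)+o_{L^2}\big((\delta k_0^3)^{-1/2}\big).$$
Both sums are martingales, and they are orthogonal: $E[n_iu_i\mid\mathcal F_{t_{i-1}}]=0$, and $m^\perp$ is centred given $\mathcal G_T$ and $\hat\kappa$. Their second moments are
$$4E\int e^2\xi\,dt\qquad\text{and}\qquad4E\int(m^\perp)^2\xi\,dt+8\sum E\Big[\big((\Delta m_{i-1}^\circ)^2+(\Delta m_{i-1}^\perp)^2\big)\bar\nu_i^2\Big].$$

In each term, replace the factor $\xi(t)$ or $\bar\nu_i^2$ by $\xi(t-\upsilon)$ or $\nu(t-\upsilon)^2$. Then apply the martingale isometry given $\mathcal F_{t-\upsilon}$, and move all coefficients back to time $t$. The errors are of smaller order, by (7), (19) and $\|\nu(t)-\nu(s)\|_8\le C|t-s|^{1/2}$. This replaces $e^2$, $(m^\perp)^2$, $(\Delta m^\circ)^2$ and $(\Delta m^\perp)^2$ by, respectively,
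$$k\delta\,\xi\|H\|^2,\qquad\frac{2\nu^2\|H'\|^2}k,\qquad\frac{\delta\,\xi\|H'\|^2}k,\qquad\frac{2\nu^2\|H''\|^2}{k^3}.$$
Hence, uniformly on $\mathcal M'(C_0)$,
$$E[(D^\circ)^2]=\sqrt{z\delta}\Big(4\|H\|^2E\int\hat\kappa\,\xi^2dt+o(1)\Big),\tag{20}$$
$$\mathcal R-E[(D^\circ)^2]=\frac{\sqrt\delta}{z^{3/2}}\Big(16E\int\Big[z\|H'\|^2\frac{\nu^2\xi}{\hat\kappa}+\|H''\|^2\frac{\nu^4}{\hat\kappa^3}\Big]dt+o(1)\Big).\tag{21}$$

**II) The constants.** Put $q=\sqrt{2+2z}$. Multiply (5) in turn by $H'$, $H''$ and $H$, and integrate. This gives
$$\|H_z'\|^2=\|H_z''\|^2=\frac1{2q},\qquad\|H_z\|^2=\frac{2z+3}{2q}.$$
With these values and $\hat\kappa=\sqrt2\,\nu/\sqrt\xi$, the leading terms of (20) and (21) equal $\mathsf b(z)\Lambda\sqrt\delta$ and
$$\frac{2(2z+1)}{z^{3/2}\sqrt{1+z}}\,\Lambda\sqrt\delta=(\mathsf r(z)-\mathsf b(z))\,\Lambda\sqrt\delta .$$
Appendix B gives admissible $H$ and $\hat\kappa$ for which the brackets in (20) and (21) exceed these ideal values by an arbitrarily small amount, uniformly on $\mathcal M'(C_0)$. A diagonal argument completes the proof. ∎

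### Theorems 3 and 4

Put $\delta'=\delta$ without noise. With noise, put $\delta'=n\delta$, where $n=\lceil\delta^{-1/2}\rceil$. Both frontiers then read $\sqrt{\delta'}+\delta'^2B^{-6}$ for $B\ge C\sqrt{\delta'}$.

**I) Upper bounds.** Without noise, apply Lemma 1 with $k=\min(c'B^2/\delta',\delta'^{-1/2})$ for a small constant $c'$.

With noise, group the noisy returns $\tilde r$ into consecutive groups of $n$. Put $g_l=\sin(\pi(l-1)/(n-1))$ for $1\le l\le n$, and replace $Y_i$ by
$$\tilde Y_i=\frac{\big(\sum_lg_l\tilde r_{(i-1)n+l}\big)^2}{\delta\sum_lg_l^2}-c_N,\qquad c_N=\frac{V_\eta\sum_l(g_{l+1}-g_l)^2}{\delta\sum_lg_l^2}=O(1).$$
Since $g_1=g_n=0$, these variables are independent given $\mathcal G_T$. Each $\tilde Y_i+c_N$ is a $\chi_1^2$ variable times $\bar\nu_i+c_N$, where $\bar\nu_i$ is now a weighted average of $\nu$ over the group.

Use $(\tilde Y+c_N)^2$ in the last sum of (4). Then (17) and (18) hold with this change, and $E[D^\perp\mid\nu]=0$. The variables $e_i$ and $\Delta m_i^\circ$ remain integrals against $d\nu$ over a window of length $O(k\delta')$, with weights $O(1)$ and $O(1/k)$. So (19) and Lemma 1 hold with $\delta'$ in place of $\delta$. Rounding the ends of $[\tau,\tau+h]$ costs $O(\delta')$ in $L^2$. The same choice of $k$ gives the bound.

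**II) A family of models.** Fix $\varphi\in C^1[0,\infty)$ supported in $[0,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. Let $Z$ be a Brownian motion started at time $-1$. For $\delta'\le\upsilon\le1$ and $0\le a\le\sqrt\upsilon$, put
$$U(t)=\int_{t-\upsilon}^t\varphi\Big(\frac{t-s}\upsilon\Big)dZ(s),\qquad X=Z+aU,\qquad\nu=c_0e^X .$$
The diffusion coefficient of $X$ is $1+a$. Its drift is centred Gaussian with variance $a^2\|\varphi'\|^2/\upsilon\le\|\varphi'\|^2$. So $\sup|X|$ has uniformly bounded exponential moments, and these models lie in $\mathcal M(C_0)$ for a small $c_0$.

Since $\int\varphi=0$, the covariance $\Psi(s,t)=\operatorname{Cov}(X(s),U(t))$ satisfies
$$|\Psi(s,t)|\le C\upsilon\,1_{\{|s-t|\le\upsilon\}} .\tag{22}$$
For the same reason, $Z(t)$ and $U(t)$ are independent. As $\xi=(1+a)^2\nu^2$, it follows that $E_aQ\ge(1+a)^2q_0$, where $q_0=E_0Q>0$.

**III) The information bound.** Given $X$, the vector $\tilde r$ of observed returns has a centred Gaussian density $L$. Its covariance $\Sigma$ is $\operatorname{diag}(V_i)$ plus the covariance of the noise increments, if any.

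Put $y_i=\sqrt{V_i}\,(\Sigma^{-1}\tilde r)_i$. The conditional covariance matrix $P$ of $y$ satisfies $0\le P\le I$. The heat equation $\partial_{V_i}L=\frac12\partial_{\tilde r_i}^2L$ gives, in terms of Wick products,
$$V_i\,\partial_{V_i}L=\tfrac12:\!y_i^2\!:L,\qquad V_iV_{i'}\,\partial_{V_i}\partial_{V_{i'}}L=\tfrac14:\!y_i^2y_{i'}^2\!:L .$$

For fixed $\tilde r$ with nonzero coordinates, $L$ has bounded first and second derivatives in $X$. Let $E_X$ average over $X$. Gaussian integration by parts yields $\frac d{da}E_XL=E_X[LS]$, where
$$S=\frac14\sum_{i,i'}M_{ii'}:\!y_i^2y_{i'}^2\!:+\frac12\sum_iM_i':\!y_i^2\!: .$$
Here $M_{ii'}$ is the average of $\Psi(s,t)$ over $I_i\times I_{i'}$ with weight $\nu(s)\nu(t)$, and $M_i'$ is the average of $\Psi(t,t)$ over $I_i$ with weight $\nu(t)$. By (22),
$$\|M\|_{HS}^2\le C\upsilon^3/\delta^2,\qquad|M'|^2\le C\upsilon^2/\delta .$$

The matrix $(P_{ii'}^2)$ has row sums $(P^2)_{ii}\le P_{ii}$. Its operator norm is therefore at most $P^*=\max_iP_{ii}$. The Wiener chaos isometry gives $E[S\mid\nu]=0$ and
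$$E[S^2\mid\nu]\le C\big(P^{*2}\|M\|_{HS}^2+P^*|M'|^2\big).$$

Without noise, $P^*=1$. With noise, every vector $x$ satisfies
$$x_i^2\le\frac2n\sum_lx_l^2+2n\sum_l(\Delta x_l)^2\le C\delta^{-1/2}\Big(1+\frac1{\min\nu}\Big)x^\top\Sigma x .$$
Since $(\Sigma^{-1})_{ii}=\sup_xx_i^2/x^\top\Sigma x$, we get $P^*\le C\sqrt\delta\,(1+1/\min\nu)\max\nu$. In both cases $\|P^*\|_2\le C\delta/\delta'$. As $\upsilon\ge\delta'$,
$$E_a[S^2]\le C\upsilon^3/\delta'^2 .\tag{23}$$

**IV) Lower bounds.** Let $\hat Q$ have worst-case bias at most $B$ and worst-case risk $R<\infty$. Its bias is then also bounded by $B'=\min(B,\sqrt R)$. By Fubini's theorem, $E[S\mid\nu]=0$ and (23),
$$2q_0\sqrt\upsilon-2B'\le E_{\sqrt\upsilon}\hat Q-E_0\hat Q=\int_0^{\sqrt\upsilon}E_a[(\hat Q-Q)S]\,da\le C\sqrt\upsilon\,\frac{\sqrt{R\upsilon^3}}{\delta'} .$$
Take $\upsilon=\max(\delta',4B'^2/q_0^2)$. If $\upsilon>1$, then $B$ and $R$ are bounded below and the claim is trivial. Otherwise $R\ge c\,\delta'^2\upsilon^{-3}$.

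Using $B'\le B$ gives $R\ge c\,\delta'^2B^{-6}$. Using $B'\le\sqrt R$ gives $R\max(\delta',R)^3\ge c\,\delta'^2$, and hence $R\ge c\sqrt{\delta'}$ for large $N$. This proves Theorem 3(ii) and Theorem 4.

**V) Theorem 3(i).** Let $\nu=c_0(2+\sin Z)$, and let $A$ be the union of the first halves of the intervals $I_i$. Put
$$U(t)=\int_0^t1_A(s)\,\varphi\Big(\frac{2(t-s)}\delta\Big)d\nu(s),\qquad\nu'=\nu+\sqrt\delta\,U .$$
At most one half-interval contributes to $U(t)$, so integration by parts gives $|U|\le Cc_0$. The drift of $U$ has $L^8$ norm at most $Cc_0\delta^{-1/2}$. Thus both models lie in $\mathcal M(C_0)$ for small $c_0$ and large $N$.

By the stochastic Fubini theorem, $\int_{I_i}U=0$ for every $i$. The two models therefore have the same $V_i$, and so the same law of observed prices. However, $\xi'=(1+\sqrt\delta\,1_A)^2\xi$ and $E\xi(t)\ge c_0^2/2$. Their values of $EQ$ differ by at least $c_0^2h\sqrt\delta/2$. Every estimator has a bias of at least half this amount in one of the two models. ∎

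## Appendix B: Feasible selection of the local window

Fix $0<\epsilon<1<M$ and an integer $K\ge3$, and put $\ell=h/K$.

**The kernel.** Take $H(x)=H_z(x)\psi(\epsilon x)$, with $\psi$ as in the proof of Theorem 1. The functions $H_z$ and their derivatives decay exponentially, uniformly in $z\in[0,1]$. So $\|H\|$, $\|H'\|$ and $\|H''\|$ converge to the corresponding norms of $H_z$ as $\epsilon\to0$, uniformly in $z$.

**The pilot estimates.** Use Definition 1 with $k=\lceil\delta^{-1/2}\rceil$, so that $\|\hat\nu(t)-\nu(t)\|_2\le C\delta^{1/4}$. For a block starting at $s$, put $\tilde\nu=\hat\nu(s-\ell)$. Let $\ell\tilde\xi$ be the PSRV on $[s-2\ell,s-\ell]$ with mesh $\ell/K$.

As $N\to\infty$, this PSRV differs by $o(1)$ in $L^1$ from the sum of $K$ squared increments of $\nu$. By Itô's formula, that sum differs from $\int_{s-2\ell}^{s-\ell}\xi$ by at most $C\ell K^{-1/2}$ in $L^1$. Together with (7), this gives
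$$\limsup_N\sup_{\mathcal M'(C_0)}E\int_\tau^{\tau+h}\big(|\tilde\nu-\nu(t)|+|\tilde\xi-\xi(t)|\big)dt\le CK^{-1/2},\tag{24}$$
with $C$ independent of $K$.

**The window.** Let $[x]$ be the projection of $x$ onto $[\epsilon,M]$. Put
$$\kappa(x,y)=\sqrt2\,[x]/\sqrt{[y]},\qquad\hat\kappa=\kappa(\tilde\nu,\tilde\xi).$$
The function $\kappa$ is Lipschitz and bounded away from $0$ and $\infty$. By (24) and the moment bounds, we may replace $\hat\kappa$ by $\kappa=\kappa(\nu(t),\xi(t))$ in (20) and (21), with an error that vanishes uniformly as $K\to\infty$.

On $\{\nu\le M,\ \xi\le M\}$, each of
$$\frac{\kappa\xi^2}{\sqrt2},\qquad\frac{\sqrt2\,\nu^2\xi}\kappa,\qquad\frac{2\sqrt2\,\nu^4}{\kappa^3}$$
is at most $(\nu+\epsilon)(\xi+\epsilon)^{3/2}$. On the complement, each is at most $C_\epsilon(1+\nu+\xi)^{11/2}$, where $C_\epsilon$ does not depend on $M$. By the eighth moments, this contribution vanishes uniformly as $M\to\infty$.

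Let $N\to\infty$, $K\to\infty$, $M\to\infty$ and $\epsilon\to0$, in this order. The expected integral of each of the three quantities is then at most $\Lambda+o(1)$, uniformly on $\mathcal M'(C_0)$, as required in the proof of Theorem 2. ∎
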